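\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{{\rm d}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Correlation inequalities for overlapping groups of traces\\and overlapping blocks of Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Genest and Ouimet showed that products of completely monotone functions of two disjoint groups of Wishart traces are nonnegatively correlated. Here the same is proved for any two nonincreasing quasi-concave functions of the entire vector of traces, even after the distribution is reweighted by an integrable product of completely monotone functions. The number $2\alpha$ of degrees of freedom may be any positive integer, or any real at least equal to the order $p$ of the matrix minus that of its largest block. This covers every Wishart distribution. The proof rests on a form of the Gaussian correlation inequality for the full Wishart matrix, valid for all reals $2\alpha \ge p$, whose equality cases are determined for closed convex lower sets and identity scale. For two traces, Stahl's theorem is used to dispense with both quasi-concavity and the restriction on $\alpha > 0$.
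\end{abstract}

\begin{keyword}
Association \sep complete monotonicity \sep Gaussian correlation inequality \sep Gaussian product inequality \sep infinite divisibility \sep trace \sep Wishart distribution
\MSC[2020]{Primary: 60E15; Secondary 26A48, 60E07, 62H10}
\end{keyword}

\end{frontmatter}

\section{Introduction\label{sec:1}}

Let $\bb{X} = (X_1, \ldots, X_d)$ list the traces of $d \ge 2$ consecutive diagonal blocks, of orders $p_1, \ldots, p_d$, of a $\mathrm{Wishart}_p(2\alpha, \Sigma/2)$ matrix. Here $p = p_1 + \dots + p_d$, the matrix $\Sigma$ is symmetric positive semidefinite (SPSD), and $2\alpha \in \N \cup (p-1, \infty)$ with $\N = \{1, 2, \ldots\}$. In their work on the Gaussian product inequality, Genest and Ouimet \cite[Theorem~1]{GO} proved that
\begin{equation}
\label{eq:GO}
\EE \left\{ \prod_{i=1}^d \phi_i(X_i) \right\} \geq \EE \left\{ \prod_{i=1}^{d_1} \phi_i(X_i) \right\} \EE \left\{ \prod_{i=d_1+1}^{d} \phi_i(X_i) \right\}
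\end{equation}
whenever $1 \le d_1 < d$ and the functions $\phi_1, \ldots, \phi_d$ are completely monotone. The case of negative powers with $p_1 = \dots = p_d = 1$ goes back to Wei \cite{Wei}. Genest, Ouimet and Richards \cite[Theorem~3.3]{GOR} later allowed completely monotone functions of the blocks themselves. The companion problem for positive powers, with the right-hand side fully factorized, was solved for Gaussian vectors by Ouimet and Greaves \cite{OG}; for principal minors, see Wang \cite{Wang} and the account in \cite{Zhao}.

A natural benchmark for inequality~\eqref{eq:GO} is the Gaussian correlation inequality of Royen \cite{Royen14}. When $2\alpha$ is an integer, it shows that a Wishart matrix $W$ satisfies
\begin{equation}
\label{eq:GCI}
\PP (W \in A \cap B) \ge \PP (W \in A) \, \PP (W \in B)
\end{equation}
for all convex sets $A$ and $B$ of SPSD matrices that are lower sets for the Loewner order. The two events need not have product form, and they need not involve separate parts of $W$.

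Less is known when $2\alpha$ is not an integer. For $p_1 = \dots = p_d = 1$, Royen \cite{Royen14,Royen16} proved \eqref{eq:GO} for all nonnegative nonincreasing functions when $2\alpha > \lfloor (d-1)/2 \rfloor$. The closest work is that of Zhao \cite[Theorem~1.1]{Zhao}, who proved \eqref{eq:GCI} for $2\alpha > p-1$ when $A$ and $B$ are joint lower tails of shifted determinants formed from two complementary diagonal blocks. As traces are limits of normalized shifted determinants, this gives \eqref{eq:GO} for all nonnegative nonincreasing $\phi_1, \ldots, \phi_d$, and that extension is regarded here as known. Zhao's theorem can be applied to two events that both involve all of $W$ by duplicating the coordinates, but it then requires $2\alpha > 2p-1$.

The main result of this paper is the inequality
\begin{equation}
\label{eq:main}
\EE \{ f(\bb{X}) g(\bb{X}) h(\bb{X}) \} \, \EE \{ h(\bb{X}) \} \ge \EE \{ f(\bb{X}) h(\bb{X}) \} \, \EE \{ g(\bb{X}) h(\bb{X}) \}.
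\end{equation}
In it, $f$ and $g$ are products of nonnegative, nonincreasing, quasi-concave functions of the whole vector $\bb{X}$, and $h$ is an integrable product of completely monotone functions of nonnegative linear combinations of the traces. It is proved for a set of degrees of freedom which contains $\N \cup [p - \max_i p_i, \infty)$, and hence all those allowed in \cite{GO,Zhao}. Inequality~\eqref{eq:GO} is the case in which $h \equiv 1$ and $f$, $g$ are products over disjoint groups.

Section~\ref{sec:2} constructs the distributions that are needed. Section~\ref{sec:3} establishes \eqref{eq:GCI} for all reals $2\alpha \ge p$, and for all $2\alpha > p-1$ if one of the two sets depends only on a proper principal submatrix. Inequality~\eqref{eq:main} is proved in Section~\ref{sec:4}. In Section~\ref{sec:5}, it is shown that if $d = 2$, it holds for every $\alpha > 0$ and without quasi-concavity. Section~\ref{sec:6} discusses the hypotheses and the case of \eqref{eq:GCI} which remains open.

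\section{Joint distributions of traces and of pairs of Wishart matrices\label{sec:2}}

Throughout, $\nu = 2\alpha$ and $\N_0 = \N \cup \{0\}$. The cone of SPSD matrices of size $p \times p$ is denoted by $\cS_+^p$, the Loewner order by $\preceq$, the determinant by $|\cdot|$, and $\etr = \exp \circ \tr$. A contraction is a matrix whose operator norm is at most~$1$. All sets and functions are Borel, and $0 \times \infty = 0$. For $\nu \in \N_0 \cup (p-1, \infty)$, the notation $W \sim \mathrm{Wishart}_p(\nu, \Sigma)$ means that $\EE \{ \etr (-TW/2) \} = |\Id_p + T \Sigma|^{-\nu/2}$ for all $T \in \cS_+^p$.

\begin{definition}[Trace-Wishart distribution \cite{GO}]
Given $\alpha > 0$ and $\Sigma \in \cS_+^p$, write $\bb{X} \sim \mathrm{TW}_{p_1, \ldots, p_d}(\alpha, \Sigma)$ if $\bb{X}$ takes values in $[0, \infty)^d$ and, for every $\bb{t} \in [0, \infty)^d$,
\begin{equation}
\label{eq:TW}
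\EE \big( e^{-\bb{t}^{\top} \bb{X}} \big) = |\Id_p + T_{\bb{t}} \Sigma|^{-\alpha}, \quad T_{\bb{t}} = \diag (t_1 \Id_{p_1}, \ldots, t_d \Id_{p_d}).
\end{equation}
\end{definition}

This distribution may exist even though the Wishart matrix does not. The following quantity gives a sufficient condition. It is a block version of the number of factors in the representations used by Royen \cite{Royen16}.

\begin{definition}[Factor rank]
The factor rank $r(\Sigma)$ is the least rank of $\Sigma - \Lambda$ over all block diagonal matrices $\Lambda$, with blocks of orders $p_1, \ldots, p_d$, such that $0 \preceq \Lambda \preceq \Sigma$.
\end{definition}

One may take $\Lambda = 0$. One may also take $\Lambda$ to vanish outside the largest block, and to equal there the conditional covariance matrix of that block of a $\mathcal{N}_p(0, \Sigma)$ vector given the other blocks. Consequently,
\begin{equation}
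\label{eq:rank}
r(\Sigma) \le \min \big\{ \mathrm{rank}(\Sigma), \, p - \max_i p_i \big\} \le p - 1.
\end{equation}

The first lemma is a variant of the classical regression decomposition of a Wishart matrix; see \cite{Royen16,Zhao} for similar constructions.

\begin{lemma}
\label{lem:1}
Let $\Sigma = G^{\top} G + \Lambda$, where $G$ has size $q \times p$ for some $q \in \N$, and $\Lambda \in \cS_+^p$ is block diagonal with eigenvalues $\lambda_1, \ldots, \lambda_p$ listed block by block. Fix $\nu \ge q$. Let $U \sim \mathrm{Wishart}_q(\nu, \Id_q)$, let $Z$ be a $q \times p$ standard Gaussian matrix, and let $R_1, \ldots, R_p \sim \chi^2_{\nu - q}$, all independent, where $\chi_0^2$ is the point mass at $0$. Set $R = \diag(\lambda_1 R_1, \ldots, \lambda_p R_p)$ and
\begin{equation}
\label{eq:Wcirc}
W^{\circ} = (U^{1/2} G + Z \Lambda^{1/2})^{\top} (U^{1/2} G + Z \Lambda^{1/2}) + R.
\end{equation}
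\begin{enumerate}[(a)]
\item The vector $(\tr W^{\circ}_{11}, \ldots, \tr W^{\circ}_{dd})/2$ has distribution $\mathrm{TW}_{p_1, \ldots, p_d}(\alpha, \Sigma)$, and its components are conditionally independent given $U$.
\item If $\Lambda = \diag(\lambda_1, \ldots, \lambda_p)$ and $\lambda_1 = \dots = \lambda_{p-1} = 0$, then $W^{\circ} \sim \mathrm{Wishart}_p(\nu, \Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
Fix $T \in \cS_+^p$. For $\bb{x} \in \R^q$ and $\bb{\zeta} \sim \mathcal{N}_p(0, \Id_p)$, put $\bb{y} = G^{\top} \bb{x} + \Lambda^{1/2} \bb{\zeta}$. Completing the square gives
\[
\EE \big( e^{-\bb{y}^{\top} T \bb{y}/2} \big) = |\Id_p + T \Lambda|^{-1/2} e^{-\bb{x}^{\top} M \bb{x}/2}
\]
for a symmetric matrix $M$, which is SPSD because the left-hand side is bounded in $\bb{x}$. Averaging over a standard Gaussian $\bb{x}$ shows that $|\Id_p + T \Sigma| = |\Id_p + T \Lambda| \, |\Id_q + M|$. Applying the same identity to each row of $U^{1/2}$ instead, one finds
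\begin{align*}
\EE [ \etr \{ -T (W^{\circ} - R)/2 \} ] &= |\Id_p + T \Lambda|^{-q/2} \, \EE \{ \etr(-MU/2) \} \\
&= |\Id_p + T \Sigma|^{-\nu/2} |\Id_p + T \Lambda|^{(\nu - q)/2}.
\end{align*}
Moreover, $\EE \{ \etr(-TR/2) \} = |\Id_p + T \Lambda|^{-(\nu - q)/2}$ for $T = T_{\bb{t}}$, and in case~(b) for all $T \in \cS_+^p$. This identifies both distributions. Given $U$, the $i$th trace involves only the columns of $Z$ and the variables $R_j$ that belong to the $i$th block, whence the conditional independence.
\end{proof}

The second lemma says that the two diagonal blocks of a Wishart matrix of order $2q$ retain a joint distribution well below the threshold $2q-1$. This fact is known in substance, as it underlies both Wishart processes \cite{GMM} and the existence result of \cite{Royen16}. For a contraction $C$ of size $q \times q$ and $T_1, T_2 \in \cS_+^q$, set
\[
\Gamma_C = \begin{pmatrix} \Id_q & C \\ C^{\top} & \Id_q \end{pmatrix}, \quad D_C(T_1, T_2) = |\Id_{2q} + \diag(T_1, T_2) \, \Gamma_C|.
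\]

\begin{lemma}
\label{lem:2}
For each $\beta \in \N_0 \cup (q-1, \infty)$, there is a probability measure $\mu_{\beta, C}$ on $\cS_+^q \times \cS_+^q$ such that, for all $T_1, T_2 \in \cS_+^q$,
\[
\int \etr \{ -(T_1 U + T_2 V)/2 \} \, \mu_{\beta, C}(\rd U, \rd V) = D_C(T_1, T_2)^{-\beta/2}.
\]
For all bounded functions $F_1$ and $F_2$, the map $C \mapsto \int F_1(U) F_2(V) \, \rd \mu_{\beta, C}$ is continuous.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
If $\beta \in \N_0$, add $\beta$ independent copies of $(\bb{\xi} \bb{\xi}^{\top}, \bb{\eta} \bb{\eta}^{\top})$, where $(\bb{\xi}, \bb{\eta}) \sim \mathcal{N}_{2q}(0, \Gamma_C)$. Now let $\beta > q-1$, and suppose first that $\Delta = \Id_q - C^{\top} C$ is invertible. For every $\Omega \in \cS_+^q$, there is a noncentral Wishart distribution on $\cS_+^q$ for which
\[
\EE \{ \etr(-TV/2) \} = |\Id_q + T \Delta|^{-\beta/2} \etr \{ -\Omega (\Id_q + T \Delta)^{-1} T/2 \};
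\]
see, e.g., \cite{GMM}. Take $U \sim \mathrm{Wishart}_q(\beta, \Id_q)$ and, given $U$, draw $V$ from this distribution with $\Omega = C^{\top} U C$. The transform of $(U, V)$ is then
\[
\big\{ |\Id_q + T_2 \Delta| \, |\Id_q + T_1 + C (\Id_q + T_2 \Delta)^{-1} T_2 C^{\top}| \big\}^{-\beta/2}.
\]
The expression in braces equals $D_C(T_1, T_2)$, because the same calculation applies with $\beta = 1$ to $(\bb{\xi} \bb{\xi}^{\top}, \bb{\eta} \bb{\eta}^{\top})$, the conditional distribution of $\bb{\eta}$ being $\mathcal{N}_q(C^{\top} \bb{\xi}, \Delta)$.

Both margins of $\mu_{\beta, C}$ are $\mathrm{Wishart}_q(\beta, \Id_q)$, so the family is tight. The continuity of $D_C$ in $C$ thus gives existence for all contractions, together with weak continuity. Since the margins are fixed, the last claim follows upon approximating $F_1$ and $F_2$ in $L^2$ by bounded continuous functions.
\end{proof}

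\section{Extension of results of Royen (2014) and Zhao (2026) concerning inequality~(2)\label{sec:3}}

A subset $A$ of $\cS_+^p$ is a lower set if $0 \preceq S' \preceq S$ and $S \in A$ imply $S' \in A$. The argument below applies to a class that is larger than that of convex lower sets.

\begin{definition}[Row-convex set]
A set $A \subseteq \cS_+^p$ is row-convex if, for every $S \in \cS_+^p$, the symmetric set $A_S = \{ \bb{z} \in \R^p : S + \bb{z} \bb{z}^{\top} \in A \}$ is convex or empty.
\end{definition}

Convex lower sets are row-convex, because $\bb{z} \mapsto \bb{z} \bb{z}^{\top}$ is convex for the Loewner order. The class is closed under finite intersections and under preimages by maps $S \mapsto S_0 + E^{\top} S E$ with $S_0$ SPSD. It also contains the sets $\{ S : |S| \le c \}$, because $|S + \bb{z} \bb{z}^{\top}| = |S| + \bb{z}^{\top} \mathrm{adj}(S) \bb{z}$, as observed in \cite{Zhao}.

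\begin{theorem}
\label{thm:1}
Let $W \sim \mathrm{Wishart}_p(\nu, \Sigma)$ for some $\nu \in \N \cup (p-1, \infty)$ and $\Sigma \in \cS_+^p$, and let $A, B \subseteq \cS_+^p$ be row-convex. Then inequality~\eqref{eq:GCI} holds in each of the following cases.
\begin{enumerate}[(a)]
\item One has $\nu \in \N \cup [p, \infty)$.
\item Each of $A$ and $B$ depends only on a principal submatrix of order $p-1$; the two submatrices may overlap.
\item The set $A$ depends only on a principal submatrix of order $p-1$, and $B$ is a convex lower set.
\end{enumerate}
\end{theorem}

The proof uses Royen's theorem in its monotone form. It states that if $K, L \subseteq \R^q$ are convex and symmetric about the origin and $C$ is a contraction, then the $\mathcal{N}_{2q}(0, \Gamma_{\tau C})$ measure of $K \times L$ is nondecreasing in $\tau \in [0, 1]$. This is proved in \cite{Royen14,LM} for finite intersections of symmetric slabs, and the general case follows by approximation.

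Two further lemmas are needed. Identity~\eqref{eq:row} below, and the idea of combining it with Royen's theorem, are due to Zhao \cite[Section~2]{Zhao}. They are applied here along a path of pairs that need not be blocks of any Wishart matrix, and this is what halves the required number of degrees of freedom.

\begin{lemma}
\label{lem:3}
Let $\nu \in \N \cup [q, \infty)$, let $C$ be a contraction, and let $A, B \subseteq \cS_+^q$ be row-convex. Then $\Phi(\tau) = \mu_{\nu, \tau C}(A \times B)$ is nondecreasing in $\tau \in [0, 1]$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:3}]
For $|\tau| < 1$, let $\varphi_{\tau}$ be the $\mathcal{N}_{2q}(0, \Gamma_{\tau C})$ density. The map $\tau \mapsto \varphi_{\tau}$ is smooth with values in $L^1(\R^{2q})$. By Lemma~\ref{lem:2}, the measures $\mu_{\nu - 1, \tau C}$ exist and are weakly continuous in $\tau$. For $0 \le a < b < 1$ and every bounded function $H$, one has
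\begin{multline}
\label{eq:row}
\int H \, \rd \mu_{\nu, bC} - \int H \, \rd \mu_{\nu, aC} \\
= \nu \int_a^b \!\! \int \left\{ \int_{\R^{2q}} H(U + \bb{x} \bb{x}^{\top}, V + \bb{y} \bb{y}^{\top}) \, \partial_{\tau} \varphi_{\tau}(\bb{x}, \bb{y}) \, \rd \bb{x} \, \rd \bb{y} \right\} \mu_{\nu - 1, \tau C}(\rd U, \rd V) \, \rd \tau.
\end{multline}
Indeed, each side defines a finite signed measure, and their Laplace transforms coincide because
\[
D_{bC}^{-\nu/2} - D_{aC}^{-\nu/2} = \nu \int_a^b D_{\tau C}^{-(\nu - 1)/2} \, \partial_{\tau} \big( D_{\tau C}^{-1/2} \big) \, \rd \tau.
\]
When $H$ is the indicator of $A \times B$, the term in braces is the derivative in $\tau$ of the Gaussian measure of $A_U \times B_V$, which is nonnegative by Royen's theorem. Hence $\Phi(a) \le \Phi(b)$. The value $b = 1$ is reached by the continuity statement in Lemma~\ref{lem:2}.
\end{proof}

\begin{lemma}
\label{lem:4}
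In the setting of Lemma~\ref{lem:1}, let $B \subseteq \cS_+^p$ be a convex lower set. Then $\PP(W^{\circ} \in B \mid U)$ is a mixture of indicators of row-convex subsets of $\cS_+^q$, evaluated at $U$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:4}]
Fix a value $R_0$ of $R$ and, for every $q \times q$ matrix $Y$, set
\[
\psi(Y) = \PP \big\{ (YG + Z \Lambda^{1/2})^{\top} (YG + Z \Lambda^{1/2}) + R_0 \in B \big\}.
\]
As $N \mapsto N^{\top} N$ is convex for the Loewner order, the pairs $(Y, Z)$ that satisfy the condition in braces form a convex set. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\psi$ is log-concave. Furthermore, $\psi(OY) = \psi(Y)$ for every orthogonal matrix $O$, because $O^{\top} Z$ is distributed as $Z$. Thus $\psi(Y) = b(Y^{\top} Y)$, where $b(S) = \psi(S^{1/2})$.

The next step is to show that log-concavity persists when a row is added. For every matrix $Y$ of size $(q+1) \times q$, one has
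\begin{equation}
\label{eq:lift}
b(Y^{\top} Y) = \min \{ \psi(KY) : K \text{ is a contraction of size } q \times (q+1) \}.
\end{equation}
To check this, write $Y = Q S^{1/2}$ with $S = Y^{\top} Y$ and $Q^{\top} Q = \Id_q$. By the singular value decomposition, the square contraction $KQ$ is a convex combination of orthogonal matrices. Log-concavity and invariance then give $\psi(KY) \ge \psi(S^{1/2})$, with equality for $K = Q^{\top}$.

By \eqref{eq:lift}, the map $Y \mapsto b(Y^{\top} Y)$ is a minimum of log-concave functions, and hence is log-concave. Taking for $Y$ the matrix $S^{1/2}$ with the row $\bb{z}^{\top}$ appended shows that $\bb{z} \mapsto b(S + \bb{z} \bb{z}^{\top})$ is log-concave for every $S \in \cS_+^q$. Each set $\{ b > c \}$ is therefore row-convex. It remains to write $b = \int_0^1 \mathbf{1}_{\{ b > c \}} \, \rd c$ and to integrate with respect to the distribution of $R$.
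\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
In case~(a), taking preimages by $S \mapsto \Sigma^{1/2} S \Sigma^{1/2}$ reduces the problem to $\Sigma = \Id_p$. Apply Lemma~\ref{lem:3} with $q = p$ and $C = \Id_p$. Since $D_0 = |\Id_p + T_1| \, |\Id_p + T_2|$ and $D_{\Id_p} = |\Id_p + T_1 + T_2|$, the path leads from two independent copies of $W$ to the pair $(W, W)$. Thus \eqref{eq:GCI} is the inequality $\Phi(1) \ge \Phi(0)$.

In the other two cases, one can assume that $\nu > q = p - 1 \ge 1$. In case~(b), let $\mathcal{I}$ and $\mathcal{J}$ index the two submatrices. As $\Sigma$ is SPSD, one has $\Sigma_{\mathcal{I}\mathcal{J}} = \Sigma_{\mathcal{I}\mathcal{I}}^{1/2} C \Sigma_{\mathcal{J}\mathcal{J}}^{1/2}$ for some contraction $C$. If $(U, V) \sim \mu_{\nu, C}$, then the pairs
\[
(W_{\mathcal{I}\mathcal{I}}, W_{\mathcal{J}\mathcal{J}}) \quad \text{and} \quad \big( \Sigma_{\mathcal{I}\mathcal{I}}^{1/2} U \Sigma_{\mathcal{I}\mathcal{I}}^{1/2}, \, \Sigma_{\mathcal{J}\mathcal{J}}^{1/2} V \Sigma_{\mathcal{J}\mathcal{J}}^{1/2} \big)
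\]
have the same distribution. This is clear for $\nu = 1$, and in general both Laplace transforms are the $\nu$th powers of those for $\nu = 1$. The two events become row-convex conditions on $U$ and on $V$, so Lemma~\ref{lem:3} applies again.

In case~(c), permute the coordinates so that $A$ does not involve the last row and column. Gaussian regression of the last coordinate on the others gives $\Sigma = G^{\top} G + \diag(0, \ldots, 0, \lambda_p)$, with $G$ of size $q \times p$. By Lemma~\ref{lem:1}~(b), one can take $W = W^{\circ}$. The event $\{ W \in A \}$ is then a row-convex condition on $U$ alone. Condition on $U$, use Lemma~\ref{lem:4}, and apply case~(a) to $U$.
\end{proof}

The same path identifies the cases of equality. For Gaussian measures, these were found by Nakamura and Tsuji \cite{NT}. The use of the first nontrivial Taylor coefficient along Royen's path follows De, Nadimpalli and Servedio \cite{DNS}.

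\begin{corollary}
\label{cor:1}
Let $W \sim \mathrm{Wishart}_p(\nu, \Id_p)$ with $\nu \ge p$, and let $A$ and $B$ be closed convex lower sets of positive probability. Equality holds in \eqref{eq:GCI} if and only if there is an orthogonal projection $\Pi$ such that membership of $S$ in $A$ depends only on $\Pi S \Pi$, and membership in $B$ depends only on $(\Id_p - \Pi) S (\Id_p - \Pi)$.
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
The condition is sufficient, as these two compressions of $W$ are independent. Conversely, assume equality, so that the function $\Phi$ of Lemma~\ref{lem:3} with $C = \Id_p$ is constant. In $L^1(\R^{2p})$, one has
\[
\partial_{\tau} \varphi_{\tau}(\bb{x}, \bb{y}) = \big[ \bb{x}^{\top} \bb{y} + \tau \tr \{ (\Id_p - \bb{x} \bb{x}^{\top}) (\Id_p - \bb{y} \bb{y}^{\top}) \} \big] \varphi_0(\bb{x}, \bb{y}) + O(\tau^2).
\]
The term $\bb{x}^{\top} \bb{y}$ integrates to zero over $A_U \times B_V$ by symmetry. It follows from \eqref{eq:row} and the continuity in Lemma~\ref{lem:2} that $\Phi(\tau) - \Phi(0) = \nu \tau^2 \tr(N_A N_B)/2 + o(\tau^2)$, where
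\[
N_A = \EE \{ (\Id_p - \bb{\xi} \bb{\xi}^{\top}) \mathbf{1}_A(U + \bb{\xi} \bb{\xi}^{\top}) \} = \EE \{ (\Id_p - W/\nu) \mathbf{1}_A(W) \}.
\]
Here $W = U + \bb{\xi} \bb{\xi}^{\top}$, with $U \sim \mathrm{Wishart}_p(\nu - 1, \Id_p)$ and $\bb{\xi} \sim \mathcal{N}_p(0, \Id_p)$ independent. The second equality uses $\EE(\bb{\xi} \bb{\xi}^{\top} \mid W) = W/\nu$, which holds because $\bb{\xi} \bb{\xi}^{\top} \etr(-TW/2)$ and $W \etr(-TW/2)/\nu$ both have expectation $(\Id_p + T)^{-1} |\Id_p + T|^{-\nu/2}$.

For a unit vector $\bb{a}$, put $Y = \bb{a}^{\top} W \bb{a}$. Then
\begin{equation}
\label{eq:N}
\nu \, \bb{a}^{\top} N_A \bb{a} = \int_0^{\infty} \{ \PP(W \in A) \PP(Y > t) - \PP(W \in A, Y > t) \} \, \rd t,
\end{equation}
and the integrand is continuous and nonnegative by Theorem~\ref{thm:1}. So $N_A$ and $N_B$ are SPSD, and $\tr(N_A N_B) = 0$ forces $N_A N_B = 0$.

Suppose that $N_A \bb{a} = 0$, in which case the integrand in \eqref{eq:N} vanishes identically. The variable $Y' = \tr(W) - Y$ is independent of $Y$. If $c$ is such that $\PP(Y' > c) < \PP(W \in A)$, then $\PP(W \in A, Y > t, Y' \le c) > 0$ for every $t$. Hence there are matrices $S_n \in A$ such that $\bb{a}^{\top} S_n \bb{a} \to \infty$ and $S_n / (\bb{a}^{\top} S_n \bb{a}) \to \bb{a} \bb{a}^{\top}$. Therefore, $T \bb{a} = 0$ for every $T \in \cS_+^p$ such that $S \mapsto \tr(TS)$ is bounded on $A$.

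Next, $A$ is cut out of $\cS_+^p$ by constraints $\tr(TS) \le c_T$ with $T \in \cS_+^p$. By the separation theorem, it is enough to show that any $S \in \cS_+^p$ in the closure of $A - \cS_+^p$ belongs to $A$. Having positive probability, $A$ contains $\varepsilon \Id_p$ for some $\varepsilon > 0$. For each $\delta \in (0, 1)$, there is then $S' \in A$ with $(1 - \delta) S \preceq (1 - \delta) S' + \delta \varepsilon \Id_p \in A$. Letting $\delta \to 0$ gives $S \in A$.

Finally, let $\Pi$ project onto the range of $N_A$. The constraints defining $A$ satisfy $T = \Pi T \Pi$. As $N_B \Pi = 0$, the same argument shows that those defining $B$ satisfy $T = (\Id_p - \Pi) T (\Id_p - \Pi)$.
\end{proof}

Case~(b) of Theorem~\ref{thm:1} contains the comparison with independence obtained in \cite{Zhao} for lower tails. Case~(a) shows that when $\nu \ge p$, this comparison extends to any two families of principal minors, whether or not they overlap.

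\section{Extension of a result of Genest and Ouimet (2023) concerning inequality~(1)\label{sec:4}}

Call a function $f : [0, \infty)^d \to [0, \infty]$ \emph{admissible} if it is a finite product of nonnegative functions, each of which is coordinatewise nonincreasing and quasi-concave, i.e., has convex superlevel sets. Examples include products $\prod_i \phi_i(x_i)$ of nonnegative nonincreasing functions, and indicators of convex lower subsets of $[0, \infty)^d$.

By Bernstein's theorem, a function $\psi$ on $(0, \infty)$ is completely monotone exactly when it can be written as $\psi(x) = \int e^{-sx} \rho(\rd s)$ for a measure $\rho$ on $[0, \infty)$. This formula is also used to define $\psi(0) \in [0, \infty]$. The main result can now be stated.

\begin{theorem}
\label{thm:2}
Let $\Sigma \in \cS_+^p$, and let $\alpha > 0$ be such that $2\alpha \in \N \cup [r(\Sigma), \infty)$. Then there is a random vector $\bb{X} \sim \mathrm{TW}_{p_1, \ldots, p_d}(\alpha, \Sigma)$. Given completely monotone functions $\psi_1, \ldots, \psi_m$ and vectors $\bb{a}_1, \ldots, \bb{a}_m \in [0, \infty)^d$, set
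\begin{equation}
\label{eq:h}
h(\bb{x}) = \prod_{k=1}^m \psi_k(\bb{a}_k^{\top} \bb{x}).
\end{equation}
If $\EE \{ h(\bb{X}) \} < \infty$, then inequality~\eqref{eq:main} holds for all admissible functions $f$ and $g$. In particular,
\begin{equation}
\label{eq:two}
\EE \{ f(\bb{X}) g(\bb{X}) \} \ge \EE \{ f(\bb{X}) \} \, \EE \{ g(\bb{X}) \}.
\end{equation}
\end{theorem}

In view of \eqref{eq:rank}, the condition on $\alpha$ is met for every $\Sigma$ as soon as $2\alpha \in \N \cup [p - \max_i p_i, \infty)$. The passage from \eqref{eq:two} to \eqref{eq:main} is provided by the next lemma. It adapts the argument by which Eskenazis, Nayar and Tkocz \cite{ENT} extended Royen's inequality to products of Gaussian mixtures.

\begin{lemma}
\label{lem:5}
Let $\bb{Y}$ be a random vector in $[0, \infty)^m$ with Laplace transform $L$. For $\bb{s} \in [0, \infty)^m$, set $\EE_{\bb{s}}(F) = \EE (F e^{-\bb{s}^{\top} \bb{Y}}) / L(\bb{s})$. Let $\mathcal{F}$ be a class of bounded nonnegative random variables which contains $e^{-\bb{u}^{\top} \bb{Y}}$ for every $\bb{u} \in [0, \infty)^m$. Suppose that $\EE_{\bb{s}}(F_1 F_2) \ge \EE_{\bb{s}}(F_1) \EE_{\bb{s}}(F_2)$ for all $\bb{s}$ and all $F_1, F_2 \in \mathcal{F}$. If $\psi_1, \ldots, \psi_m$ are completely monotone and $H = \prod_k \psi_k(Y_k)$ is integrable, then, for all $F_1, F_2 \in \mathcal{F}$,
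\[
\EE(F_1 F_2 H) \, \EE(H) \ge \EE(F_1 H) \, \EE(F_2 H).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:5}]
One can assume that $\EE(H) > 0$. For $F \in \mathcal{F}$ and $\bb{s}, \bb{u} \in [0, \infty)^m$, the hypothesis gives
\[
\EE_{\bb{s} + \bb{u}}(F) = \EE_{\bb{s}} \big( F e^{-\bb{u}^{\top} \bb{Y}} \big) \big/ \EE_{\bb{s}} \big( e^{-\bb{u}^{\top} \bb{Y}} \big) \ge \EE_{\bb{s}}(F),
\]
so that $\bb{s} \mapsto \EE_{\bb{s}}(F)$ is nondecreasing. For $F = e^{-\bb{v}^{\top} \bb{Y}}$, this reads $L(\bb{s} + \bb{u} + \bb{v}) L(\bb{s}) \ge L(\bb{s} + \bb{u}) L(\bb{s} + \bb{v})$. Hence $L$ is multivariate totally positive of order $2$ ($\mathrm{MTP}_2$).

Let $\rho_k$ be the measure representing $\psi_k$, and define a probability measure by
\[
\pi(\rd \bb{s}) = L(\bb{s}) \, \rho_1(\rd s_1) \cdots \rho_m(\rd s_m) / \EE(H).
\]
By Tonelli's theorem, $\EE(FH)/\EE(H) = \int \EE_{\bb{s}}(F) \, \pi(\rd \bb{s})$ for every $F \ge 0$. The FKG inequality, in the form given in \cite{KR}, states that bounded nondecreasing functions are nonnegatively correlated under any distribution having an $\mathrm{MTP}_2$ density with respect to a product of $\sigma$-finite measures. Accordingly,
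\[
\int \EE_{\bb{s}}(F_1 F_2) \, \rd \pi \ge \int \EE_{\bb{s}}(F_1) \EE_{\bb{s}}(F_2) \, \rd \pi \ge \int \EE_{\bb{s}}(F_1) \, \rd \pi \int \EE_{\bb{s}}(F_2) \, \rd \pi,
\]
which is the desired inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
Consider first existence and \eqref{eq:two}. Writing each factor of $f$ and $g$ as the integral of the indicators of its superlevel sets, one can assume that $f$ and $g$ are indicators of convex lower subsets of $[0, \infty)^d$. The preimages $A$ and $B$ of these sets by $S \mapsto (\tr S_{11}, \ldots, \tr S_{dd})/2$ are convex lower subsets of $\cS_+^p$. If $\nu \in \N$, then Theorem~\ref{thm:1}~(a) applies directly.

Otherwise, let $q = r(\Sigma) \le \nu$. Recall that bounded nonincreasing functions of independent real random variables are nonnegatively correlated \cite{EPW}. If $q = 0$, then \eqref{eq:TW} describes a vector whose components are independent sums of scaled gamma variables, and this settles the case. If $q \ge 1$, construct $\bb{X}$ as in Lemma~\ref{lem:1}~(a). Its components being independent given $U$, one has
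\[
\EE \{ f(\bb{X}) g(\bb{X}) \mid U \} \ge \PP(W^{\circ} \in A \mid U) \, \PP(W^{\circ} \in B \mid U).
\]
By Lemma~\ref{lem:4}, each factor on the right is a mixture of indicators of row-convex sets. As $U \sim \mathrm{Wishart}_q(\nu, \Id_q)$ and $\nu \ge q$, these factors are nonnegatively correlated by Theorem~\ref{thm:1}~(a). Taking expectations yields \eqref{eq:two}.

Next, reweight the distribution of $\bb{X}$ by $e^{-\bb{t}^{\top} \bb{X}}$ for some $\bb{t} \in [0, \infty)^d$, and normalize. By \eqref{eq:TW}, the result is
\begin{equation}
\label{eq:tilt}
\mathrm{TW}_{p_1, \ldots, p_d}(\alpha, \Sigma_{\bb{t}}), \quad \Sigma_{\bb{t}} = \Sigma (\Id_p + T_{\bb{t}} \Sigma)^{-1} \in \cS_+^p.
\end{equation}
One has $r(\Sigma_{\bb{t}}) \le r(\Sigma)$. To see why, take a decomposition $\Sigma = G^{\top} G + \Lambda$ in which $G$ has $r(\Sigma)$ rows, and let $\bb{y} = G^{\top} \bb{\xi} + \Lambda^{1/2} \bb{\zeta}$ with $\bb{\xi}$ and $\bb{\zeta}$ independent and standard Gaussian. After reweighting by $\exp(-\bb{y}^{\top} T_{\bb{t}} \bb{y}/2)$, the pair $(\bb{\xi}, \bb{y})$ is still centered Gaussian, and $\bb{y}$ has covariance matrix $\Sigma_{\bb{t}}$. The weight factorizes over the blocks of $\bb{y}$, so these remain independent given $\bb{\xi}$. Thus $\Sigma_{\bb{t}}$ is the sum of a block diagonal SPSD matrix and of the covariance matrix of the conditional mean of $\bb{y}$ given $\bb{\xi}$, whose rank is at most $r(\Sigma)$.

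Inequality~\eqref{eq:two} therefore holds for each of the distributions \eqref{eq:tilt}. Apply Lemma~\ref{lem:5} with $Y_k = \bb{a}_k^{\top} \bb{X}$, taking for $\mathcal{F}$ the bounded admissible functions of $\bb{X}$. This proves \eqref{eq:main} when $f$ and $g$ are bounded. The general case follows by truncating each of their factors and using monotone convergence.
\end{proof}

Three special cases show how Theorem~\ref{thm:2} goes beyond inequality~\eqref{eq:GO}.

\begin{corollary}
\label{cor:2}
Let $\bb{X}$ be as in Theorem~\ref{thm:2}.
\begin{enumerate}[(a)]
\item Let $\mathcal{I}, \mathcal{J} \subseteq \{1, \ldots, d\}$, and let $\phi_1, \ldots, \phi_d$ be nonnegative and nonincreasing, with $\phi_i$ completely monotone for $i \in \mathcal{I} \cap \mathcal{J}$. Then
\[
\EE \left\{ \prod_{i \in \mathcal{I} \cup \mathcal{J}} \phi_i(X_i) \right\} \EE \left\{ \prod_{i \in \mathcal{I} \cap \mathcal{J}} \phi_i(X_i) \right\} \ge \EE \left\{ \prod_{i \in \mathcal{I}} \phi_i(X_i) \right\} \EE \left\{ \prod_{i \in \mathcal{J}} \phi_i(X_i) \right\},
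\]
provided that the second expectation is finite.

\item Set $M(\bb{s}) = \EE ( \prod_i X_i^{-s_i} )$. For all $\bb{s}, \bb{u}, \bb{v} \in [0, \infty)^d$ with $M(\bb{s}) < \infty$,
\[
M(\bb{s} + \bb{u} + \bb{v}) M(\bb{s}) \ge M(\bb{s} + \bb{u}) M(\bb{s} + \bb{v}).
\]

\item For all matrices $K_1$, $K_2$ with $d$ columns and nonnegative entries, and all vectors $\bb{c}_1$, $\bb{c}_2$ of matching lengths,
\[
\PP(K_1 \bb{X} \le \bb{c}_1, K_2 \bb{X} \le \bb{c}_2) \ge \PP(K_1 \bb{X} \le \bb{c}_1) \, \PP(K_2 \bb{X} \le \bb{c}_2).
\]
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:2}]
For (a), let $f$, $g$ and $h$ be the products over $\mathcal{I} \setminus \mathcal{J}$, $\mathcal{J} \setminus \mathcal{I}$ and $\mathcal{I} \cap \mathcal{J}$, respectively. For (b), take the products of powers with exponents $-\bb{u}$, $-\bb{v}$ and $-\bb{s}$. For (c), apply \eqref{eq:two} to the indicators of the two polyhedra, which are convex lower sets.
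\end{proof}

Corollary~\ref{cor:2}~(a) reduces to \eqref{eq:GO} when $\mathcal{I}$ and $\mathcal{J}$ are disjoint. For exponential functions, \eqref{eq:GO} amounts to Fischer's determinantal inequality, whereas (a) amounts to the stronger Hadamard--Fischer inequality.

Corollary~\ref{cor:2}~(b) shows that finite negative moments are $\mathrm{MTP}_2$ in the exponents. The lower bound of Wei \cite{Wei} and Corollary~1~(a) of \cite{GO} correspond to $\bb{s} = \bb{0}$ and to vectors $\bb{u}$, $\bb{v}$ with disjoint supports. In (c), every trace may occur in both events.

\section{Extension of a bivariate result of Genest and Ouimet (2023)\label{sec:5}}

Corollary~2 of \cite{GO} gives $\EE(X_1^{a} X_2^{b}) \ge \EE(X_1^{a}) \EE(X_2^{b})$ for $a, b \in [0, 1]$, and all nonnegative exponents are covered by \cite{Zhao}. The pair $(X_1, X_2)$ is in fact \emph{associated}, meaning that any two bounded coordinatewise nondecreasing functions of it are nonnegatively correlated.

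\begin{theorem}
\label{thm:3}
For all $p_1, p_2 \in \N$, every $\Sigma \in \cS_+^{p_1 + p_2}$ and every real $\alpha > 0$, the distribution $\mathrm{TW}_{p_1, p_2}(\alpha, \Sigma)$ exists, is infinitely divisible, and is associated. It satisfies \eqref{eq:main} for all nonnegative coordinatewise nonincreasing functions $f$ and $g$, and every integrable function $h$ of the form \eqref{eq:h}.
\end{theorem}

The key tool is the theorem of Stahl \cite{Stahl}, in the equivalent form due to Lieb and Seiringer \cite{LS}: if $A_1$ and $A_2$ are SPSD and $k \in \N$, then all coefficients of the polynomial $\tr \{ (z_1 A_1 + z_2 A_2)^k \}$ are nonnegative. The reduction of infinite divisibility to the signs of power series coefficients goes back to Griffiths \cite{Griffiths}. It was applied to pairs of traces by Basse-O'Connor, Pedersen and Rohde \cite{BPR}, who conjectured infinite divisibility for $p_1 = p_2 = 2$.

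\begin{proof}[\bf Proof of Theorem~\ref{thm:3}]
Fix $n \in \N$ and set $Q = n \Sigma (\Id_p + n \Sigma)^{-1}$, which is SPSD with norm less than $1$. For $\bb{z} \in [0, 1]^2$ and $\bb{t} = n(\bb{1} - \bb{z})$, one has $\Id_p + T_{\bb{t}} \Sigma = (\Id_p - T_{\bb{z}} Q)(\Id_p + n \Sigma)$. Also, $Q^{1/2} T_{\bb{z}} Q^{1/2} = z_1 A_1 + z_2 A_2$ for some SPSD matrices $A_1$ and $A_2$. Stahl's theorem thus gives
\[
-\ln |\Id_p - T_{\bb{z}} Q| = \sum_{k=1}^{\infty} \frac{1}{k} \tr \{ (z_1 A_1 + z_2 A_2)^k \} = \sum_{\bb{j} \in \N_0^2 \setminus \{\bb{0}\}} c_{\bb{j}} z_1^{j_1} z_2^{j_2}
\]
with $c_{\bb{j}} \ge 0$ for all $\bb{j}$. The choice $\bb{z} = \bb{1}$ shows that $\sum_{\bb{j}} c_{\bb{j}} = \ln |\Id_p + n \Sigma|$. Hence
\[
|\Id_p + T_{n(\bb{1} - \bb{z})} \Sigma|^{-\alpha} = \exp \Big\{ \alpha \sum_{\bb{j}} c_{\bb{j}} \big( z_1^{j_1} z_2^{j_2} - 1 \big) \Big\}.
\]
This is the probability generating function of $\bb{N}_n = \sum_{\bb{j}} P_{\bb{j}} \, \bb{j}$, where the $P_{\bb{j}}$ are independent Poisson variables with means $\alpha c_{\bb{j}}$. Setting $z_i = e^{-t_i/n}$ shows that the Laplace transform of $\bb{N}_n / n$ converges to the right-hand side of \eqref{eq:TW}, which is continuous at $\bb{0}$. So the distribution exists for every $\alpha > 0$, and is therefore infinitely divisible.

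Independent variables are associated, and association is preserved by nondecreasing maps and by convergence in distribution \cite{EPW}. It follows in turn that the finite partial sums of $\bb{N}_n$, the vector $\bb{N}_n$ itself, and the limit of $\bb{N}_n / n$ are associated. This applies to all the distributions \eqref{eq:tilt} as well. The last claim thus follows from Lemma~\ref{lem:5}, with $\mathcal{F}$ the class of bounded nonnegative nonincreasing functions of $\bb{X}$, and from monotone convergence.
\end{proof}

In particular, truncation shows that, for all reals $a, b, a', b' \in [0, \infty)$,
\[
\EE \big( X_1^{a + a'} X_2^{b + b'} \big) \ge \EE \big( X_1^{a} X_2^{b} \big) \, \EE \big( X_1^{a'} X_2^{b'} \big).
\]

\section{Closing comments\label{sec:6}}

In Theorem~\ref{thm:2}, the factors of $h$ cannot be assumed merely nonincreasing. Let $Z_1$ and $Z_2$ be independent standard Gaussian variables, let $\EE'$ denote expectation given $Z_1^2 \le c$, and put $\sigma^2 = \EE'(Z_1^2)$. The vector $\bb{X} = ((Z_1 + \sigma Z_2)^2, (Z_1 - \sigma Z_2)^2, Z_1^2)$ is trace-Wishart with $2\alpha = 1$, and
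\[
\EE'(X_1 X_2) - \EE'(X_1) \EE'(X_2) = \EE'(Z_1^4) - 3 \sigma^4.
\]
This is negative for small $c > 0$, because $\EE'(Z_1^4)/\sigma^4 \to 9/5$ as $c \to 0$. Hence \eqref{eq:main} fails for $f = e^{-\varepsilon x_1}$, $g = e^{-\varepsilon x_2}$ and $h = \mathbf{1}_{\{ x_3 \le c \}}$ when $\varepsilon > 0$ is small.

Nor can quasi-concavity be dropped when $d \ge 3$, as is shown by counterexamples of the type recalled in the introduction of \cite{GO}. For instance, if $Z_1, Z_2, Z_3$ are jointly Gaussian with standard margins and correlations $\rho_{12} = -3/4$ and $\rho_{13} = \rho_{23} = 1/4$, then
\[
\mathrm{cov}(Z_1^2 Z_2^2, Z_3^2) = 2 \rho_{13}^2 + 2 \rho_{23}^2 + 8 \rho_{12} \rho_{13} \rho_{23} = -1/8.
\]
So \eqref{eq:two} fails for $X_i = Z_i^2$, $f = e^{-\varepsilon x_1 x_2}$ and $g = e^{-\varepsilon x_3}$ with $\varepsilon > 0$ small. Theorem~\ref{thm:3} is thus specific to two traces.

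The range of $\alpha$ in Theorem~\ref{thm:2} is not claimed to be optimal. For example, when $p_1 = \dots = p_d = 1$, Royen's bound $\lfloor (d-1)/2 \rfloor$ for the special case \eqref{eq:GO} can be smaller than $r(\Sigma)$.

Finally, Theorem~\ref{thm:2} applies to the traces of every Wishart matrix, but Theorem~\ref{thm:1} leaves an interval of length one uncovered for the matrix itself. When $p \ge 2$ and $p - 1 < \nu < p$, the measure $\mu_{\nu - 1, \tau \Id_p}$ in \eqref{eq:row} does not exist, because its margins do not. Whether \eqref{eq:GCI} holds in that interval for two arbitrary convex lower sets is not decided here.

\begin{thebibliography}{99}

\bibitem{BPR}
A. Basse-O'Connor, J. Pedersen, V. Rohde, On infinite divisibility of a class of two-dimensional vectors in the second Wiener chaos, Mod. Stoch. Theory Appl. 7 (2020) 267--289.

\bibitem{DNS}
A. De, S. Nadimpalli, R.A. Servedio, Quantitative correlation inequalities via extremal power series, Probab. Theory Related Fields 183 (2022) 649--675.

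\bibitem{EPW}
J.D. Esary, F. Proschan, D.W. Walkup, Association of random variables, with applications, Ann. Math. Statist. 38 (1967) 1466--1474.

\bibitem{ENT}
A. Eskenazis, P. Nayar, T. Tkocz, Gaussian mixtures: entropy and geometric inequalities, Ann. Probab. 46 (2018) 2908--2945.

\bibitem{GO}
C. Genest, F. Ouimet, Miscellaneous results related to the Gaussian product inequality conjecture for the joint distribution of traces of Wishart matrices, J. Math. Anal. Appl. 523 (2023) 126951.

\bibitem{GOR}
C. Genest, F. Ouimet, D. Richards, On the Gaussian product inequality conjecture for disjoint principal minors of Wishart random matrices, Electron. J. Probab. 29 (2024), no.~166.

\bibitem{GMM}
P. Graczyk, J. Ma{\l}ecki, E. Mayerhofer, A characterization of Wishart processes and Wishart distributions, Stochastic Process. Appl. 128 (2018) 1386--1404.

\bibitem{Griffiths}
R.C. Griffiths, Characterization of infinitely divisible multivariate gamma distributions, J. Multivariate Anal. 15 (1984) 13--20.

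\bibitem{KR}
S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, J. Multivariate Anal. 10 (1980) 467--498.

\bibitem{LM}
R. Lata{\l}a, D. Matlak, Royen's proof of the Gaussian correlation inequality, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2169, Springer, 2017, pp.~265--275.

\bibitem{LS}
E.H. Lieb, R. Seiringer, Equivalent forms of the Bessis--Moussa--Villani conjecture, J. Stat. Phys. 115 (2004) 185--190.

\bibitem{NT}
S. Nakamura, H. Tsuji, The Gaussian correlation inequality for centered convex sets and the case of equality, preprint, 2025.

\bibitem{OG}
F. Ouimet, D. Greaves, A proof of the strong Gaussian product inequality conjecture, arXiv:2609.20234, 2026.

\bibitem{Prekopa}
A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335--343.

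\bibitem{Royen14}
T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014) 139--145.

\bibitem{Royen16}
T. Royen, A note on the existence of the multivariate gamma distribution, arXiv:1606.04747, 2016.

\bibitem{Stahl}
H.R. Stahl, Proof of the BMV conjecture, Acta Math. 211 (2013) 255--290.

\bibitem{Wang}
H. Wang, A subharmonicity principle with applications to product inequalities, arXiv:2611.40994, 2026.

\bibitem{Wei}
A. Wei, Representations of the absolute value function and applications in Gaussian estimates, J. Theoret. Probab. 27 (2014) 1059--1070.

\bibitem{Zhao}
G. Zhao, Joint responses and induced Wishart orders, arXiv:2612.13579, 2026.

\end{thebibliography}

\end{document}
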